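\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand\inner[2]{\langle #1, #2 \rangle}
\newcommand{\tco}{\mathcal{T}^1}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rdd}{\mathbb{R}^{2d}}
\newcommand{\HS}{L^2(\R^d)}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Sampling the spreading function]{Sampling the spreading function: a discrete Moyal inequality and phase retrieval for Cohen's class}
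\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a discrete subset of phase space, of polylogarithmic density, such that every operator of finite rank on $L^2(\R^d)$ is determined by the samples of its spreading function on this set. For rank one we obtain a discrete form of one half of Moyal's identity: on this single set, every normalized window in $L^2(\R^d)$ generates a weighted Gabor system with the same lower frame bound. No decay or smoothness is assumed. It follows that every signal is determined up to a phase by discrete samples of its ambiguity function or of its Wigner distribution, and that a positive Cohen class distribution can do phase retrieval although its kernel is supported on a closed set of arbitrarily small measure. The density of the set is optimal up to the logarithmic factor, and for the Moyal inequality this factor cannot be replaced by a constant.
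\end{abstract}
\maketitle

\section{Introduction}

This paper treats two sampling problems in time-frequency analysis: (i) Can the time-frequency shifts of a Gabor system be chosen once and for all, before the window is known? (ii) How much of the ambiguity plane must a distribution in Cohen's class see in order to determine every signal? In Werner's quantum harmonic analysis \cite{Werner} both become questions about the zeros of the \textit{Fourier-Wigner transform}
\begin{equation*}
\F_WT(z)=e^{-\pi i x\cdot\omega}\tr(\pi(-z)T),\qquad z=(x,\omega)\in\Rdd,
\end{equation*}
of an operator $T$ of small rank. Here $\pi(z)\psi(t)=e^{2\pi i\omega\cdot t}\psi(t-x)$, and apart from a phase factor $\F_WT$ is the spreading function of $T$.

For $T=\psi\otimes\phi$ the modulus of $\F_WT$ is that of the short-time Fourier transform $V_\phi\psi$. Hence $\{\pi(\lambda)\phi\}_{\lambda\in\Lambda}$ is complete for every $\phi\neq0$ exactly when no operator of rank one has $\F_WT=0$ on $\Lambda$. For a well-localized window all sufficiently dense separated sets give frames \cite{FG}, but the required density depends on the window. Sets that work universally are known for systems of exponentials \cite{OU,MM,BFLT}. Problem (i) asks for their counterpart in phase space.

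Problem (ii) comes from the work of Luef and Skrettingland \cite{LS}, who describe the distributions in Cohen's class as operator convolutions $Q_S(\psi)=(\psi\otimes\psi)\star\check S$. For a positive trace class operator $S$, two signals have the same distribution if and only if $\F_W(\psi_1\otimes\psi_1-\psi_2\otimes\psi_2)$ vanishes on the support of $\F_WS$. It is shown in \cite[Sec.~7.5]{LS} that $Q_S$ determines all signals if this support is the whole of $\Rdd$. That argument makes no use of the rank, and for general trace class operators the condition is necessary \cite{KLSW}.

For finite rank, the Benedicks theorem of Narayanan and Ratnakumar \cite{NR}, see also \cite{Vemuri}, allows a set of finite measure to be missing. De Dios Pont, Jaming, Liehr and Taylor \cite{DJLT} recently constructed windows that do phase retrieval although their ambiguity functions have bounded holes, and they single out the question of which sets $\Omega$ have the property that the ambiguity function on $\Omega$ determines the signal. For finite cyclic groups this question is studied in \cite{Bartusel}. In the negative direction, Fang and Hou \cite{FH} proved that finitely many lines through the origin of $\R^2$ never suffice.

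Our main result is that a single discrete set solves both problems.

\begin{thm*}
There are a discrete set $\Lambda\subset\Rdd$ and constants $c,C>0$, depending only on $d$, such that
\begin{equation}\label{eq:density}
\#(\Lambda\cap B(z,1))\leq C\log^5(2+|z|)\qquad\text{for all }z\in\Rdd
\end{equation}
and the following statements hold.
\begin{enumerate}
\item For all $\psi,\phi\in\HS$,
\begin{equation}\label{eq:moyal}
\sum_{\lambda\in\Lambda}\frac{|V_\phi\psi(\lambda)|^2}{\log^5(2+|\lambda|)}\geq c\,\|\psi\|^2\|\phi\|^2.
\end{equation}
\item If $T$ is an operator of finite rank on $\HS$ and $\F_WT$ vanishes at all but finitely many points of $\Lambda$, then $T=0$.
\end{enumerate}
\end{thm*}

The two parts are proved in theorems \ref{thm:moyal} and \ref{thm:finiterank}. By \eqref{eq:density} the weights in \eqref{eq:moyal} have bounded sum over every unit ball. So \eqref{eq:moyal} is a correctly scaled discrete version of one half of Moyal's identity $\|V_\phi\psi\|_{L^2}=\|\psi\|\|\phi\|$. It implies that every non-zero window in $\HS$ generates a complete Gabor system over $\Lambda$, and that every non-zero window in the Feichtinger algebra generates a weighted frame. The second part has the following consequence for Cohen's class.

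\begin{thm*}
Every $\psi\in\HS$ is determined up to a constant phase by its ambiguity function on $\Lambda$, and also by its Wigner distribution on $\frac12\Lambda$. For every $\epsilon>0$ there is a positive operator $S$ of trace one such that the closed support of $\F_WS$ has measure less than $\epsilon$ and $Q_S(\psi)$ determines every $\psi\in\HS$ up to a constant phase.
\end{thm*}

Thus one may discard not only a set of finite measure, but everything outside a suitable closed set of arbitrarily small measure. The earlier discrete results that we know of rely on a finite-dimensional or an analytic structure. In quantum compressed sensing, states of low rank are recovered from a nearly optimal number of Pauli measurements \cite{Liu}, or from values of the Wigner function once the Hilbert space has been truncated \cite{ONGLE}. For the spectrogram, lattices never suffice \cite{GL}, while uniformly discrete sets do when the window is a polynomial times a Gaussian \cite{DGLT}. The functions sampled in our theorem are in general merely continuous, and have no common modulus of continuity.

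We also show that $\Lambda$ cannot be made much smaller. A discrete set with the uniqueness property, even for rank one, has at least $c'R^{2d}$ points in the ball of radius $R$ for large $R$. Furthermore, an inequality like \eqref{eq:moyal}, with weights that have bounded sums over unit balls, forces infinite lower Beurling density. We do not determine the optimal rate of growth.

The main obstacle in the proof is that a function in $\HS$ may have a slowly decaying tail in phase space, spread over arbitrarily many scales. Split $\psi$ and $\phi$ into a core and a tail of norm $\delta$. The tensor product of the two tails has trace norm $\delta^2$, but its spreading function may sit anywhere and oscillate arbitrarily fast. The mixed terms have size $\delta$, and each of their dyadic pieces is visible on a fine lattice. To play $\delta$ against $\delta^2$ we need one operator of bounded norm that tests all scales at once. We obtain it as a noncommutative Riesz product over nested lattices, and random selection then thins these lattices to polylogarithmic density. For higher rank the same construction shows that the operators which escape detection form locally finite-dimensional families with real analytic spreading functions. A sparse generic sequence of further points removes them.

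\section{Notation and terminology}
The inner product $\inner{\cdot}{\cdot}$ on $\HS$ is linear in the first argument, and $(\psi\otimes\phi)u=\inner{u}{\phi}\psi$. An unmarked norm is the $L^2$-norm of a function or the operator norm of an operator. We write $\tco$ for the trace class, and a \textit{state} is a positive operator of trace one. Lebesgue measure on $\Rdd$ is denoted by $\mu$, the open ball with centre $z$ and radius $R$ by $B(z,R)$, and $B_R=B(0,R)$. The symplectic form is $\sigma(z,z')=\omega\cdot x'-\omega'\cdot x$. A set $\Gamma\subset\Rdd$ is \textit{discrete} if its bounded subsets are finite, \textit{symmetric} if $\Gamma=-\Gamma$, and \textit{relatively dense} if it meets all balls of some fixed radius. We put
\begin{equation*}
w(z)=\log^{-5}(2+|z|),\qquad \|f\|_{\ell^2_w(\Gamma)}^2=\sum_{\lambda\in\Gamma}w(\lambda)|f(\lambda)|^2.
\end{equation*}
The letters $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line.

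\section{Preliminaries}
\subsection{Concepts from time-frequency analysis}
We mostly use the symmetric time-frequency shifts $\rho(z)=e^{-\pi ix\cdot\omega}\pi(z)$, for which
\begin{equation*}
\rho(z)^*=\rho(-z),\qquad \rho(z)\rho(z')=e^{\pi i\sigma(z,z')}\rho(z+z').
\end{equation*}
They act irreducibly on $\HS$ and tend weakly to zero as $|z|\to\infty$. Operators are translated by $\alpha_z(T)=\rho(z)T\rho(z)^*$. The short-time Fourier transform (STFT), the cross-ambiguity function and the cross-Wigner distribution are
\begin{equation*}
V_\phi\psi(z)=\inner{\psi}{\pi(z)\phi},\qquad A(\psi,\phi)(z)=\inner{\psi}{\rho(z)\phi},\qquad W(\psi,\phi)(z)=2^dA(\psi,\check\phi)(2z),
\end{equation*}
where $\check\phi(t)=\phi(-t)$. For Schwartz functions $\xi,\eta$ and $a>0$, \textit{Janssen's representation} \cite[Thm.~7.2.1]{Grochenig} states that
\begin{equation}\label{eq:janssen}
\sum_{\gamma\in a\Z^{2d}}\alpha_\gamma(\xi\otimes\eta)=a^{-2d}\sum_{\lambda\in a^{-1}\Z^{2d}}\inner{\xi}{\rho(\lambda)\eta}\rho(\lambda).
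\end{equation}
The first series converges strongly and the second absolutely.

\subsection{The Fourier-Wigner transform and Cohen's class}
We refer to \cite{Werner,LS} for the following facts. For $T\in\tco$ the function $\F_WT(z)=\tr(\rho(z)^*T)$ is continuous and bounded by $\|T\|_{\tco}$, and $\F_W(\psi\otimes\phi)=A(\psi,\phi)$. The map $\F_W$ extends to a unitary map from the Hilbert-Schmidt operators onto $L^2(\Rdd)$. It satisfies
\begin{equation}\label{eq:covariance}
\begin{gathered}
\F_W(\alpha_\zeta T)(z)=e^{2\pi i\sigma(\zeta,z)}\F_WT(z),\qquad \F_W(T^*)(z)=\overline{\F_WT(-z)},\\
|\F_W(\rho(\zeta)T)(z)|=|\F_W(T\rho(\zeta))(z)|=|\F_WT(z-\zeta)|.
\end{gathered}
\end{equation}
For $f\in L^1(\Rdd)$ the convolution $f\star T=\iint f(z)\alpha_z(T)\,dz$ has $\F_W(f\star T)=\F_\sigma f\cdot\F_WT$, where $\F_\sigma$ is the symplectic Fourier transform. By letting $f$ run through a band-limited approximate identity, one sees that the operators with compactly supported $\F_WT$ are dense in $\tco$.

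The Cohen class distribution of $S\in\tco$ is $Q_S(\psi)(z)=\inner{\alpha_z(S)\psi}{\psi}$, and
\begin{equation}\label{eq:cohen}
\F_\sigma(Q_S(\psi))(z)=A(\psi,\psi)(z)\,\F_WS(-z).
\end{equation}
It is positive and has the correct total energy $\iint Q_S(\psi)=\|\psi\|^2$ precisely when $S$ is a state \cite[Sec.~7.3]{LS}.

\subsection{Localization operators with a Gaussian window}
Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, so that $V_\varphi:\HS\to L^2(\Rdd)$ is an isometry. For measurable $\Omega\subset\Rdd$ we put
\begin{equation*}
\A_\Omega=\chi_\Omega\star(\varphi\otimes\varphi)=V_\varphi^*\chi_\Omega V_\varphi,\qquad \nu_\psi(\Omega)=\inner{\A_\Omega\psi}{\psi}=\iint_\Omega|V_\varphi\psi|^2\,dz,
\end{equation*}
and we abbreviate $\A_R=\A_{B_R}$. If $\Omega$ is bounded, then $\A_\Omega$ is compact and its range consists of Schwartz functions. Moreover $\A_R\to I$ strongly, $\nu_{\rho(\zeta)\psi}(\Omega+\zeta)=\nu_\psi(\Omega)$, and
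\begin{equation}\label{eq:cs}
|\inner{\A_\Omega\psi}{\phi}|\leq\nu_\psi(\Omega)^{1/2}\nu_\phi(\Omega)^{1/2},\qquad\|\A_\Omega\psi\|\leq\nu_\psi(\Omega)^{1/2}.
\end{equation}

\subsection{Polynomials in the time-frequency shifts}
By a \textit{polynomial} we mean a finite sum $G=\sum c_\lambda\rho(\lambda)$. We write $\spr G=\{\lambda:c_\lambda\neq0\}$ for its spreading support, $|G|_1$ and $|G|_2$ for the $\ell^1$- and $\ell^2$-norms of the coefficients, and $\tau(G)=c_0$. The averages of $\alpha_\zeta(G)$ over $\zeta\in[-R,R]^{2d}$ converge in norm to $\tau(G)I$. Hence the coefficients are well defined, and $\tau$ extends to a tracial state on the $C^*$-algebra generated by the polynomials. Since $\tau(G^*G)=|G|_2^2$, we get
\begin{equation}\label{eq:polynorms}
|G|_2\leq\|G\|\leq|G|_1\leq(\#\spr G)^{1/2}|G|_2,\qquad |GH|_2\leq|G|_2\|H\|.
\end{equation}
If $G$ and $X$ are self-adjoint polynomials, $\|X\|\leq1$ and $q$ is even, then H\"older's inequality for traces \cite{PX} gives
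\begin{equation}\label{eq:holder}
|\tau(XG^pXG^{q-2-p})|\leq\tau(G^q)^{1-2/q},\qquad 0\leq p\leq q-2.
\end{equation}
A polynomial moves a signal through phase space essentially only by the vectors in its spreading support.

\begin{lem}\label{lem:offdiag}
Let $G$ be a polynomial, and assume that $|z'-z-\lambda|\geq t\geq0$ for all $z\in\Omega$, $z'\in\Omega'$ and $\lambda\in\spr G$. Then
\begin{equation*}
\nu_{G\A_\Omega\psi}(\Omega')^{1/2}\leq Ce^{-t^2}|G|_1\,\nu_\psi(\Omega)^{1/2}\qquad\text{for all }\psi\in\HS.
\end{equation*}
\end{lem}
\begin{proof}
The integral kernel of $V_\varphi\rho(\lambda)V_\varphi^*$ has modulus $e^{-\pi|z'-z-\lambda|^2/2}$. By Schur's test the norm of $\chi_{\Omega'}V_\varphi\rho(\lambda)V_\varphi^*\chi_\Omega$ is at most $\iint_{|y|\geq t}e^{-\pi|y|^2/2}\,dy\leq Ce^{-t^2}$. Now sum over $\lambda$.
\end{proof}

\section{Random samples of the spreading function}\label{sec:random}
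Our set will be taken, for the most part, from an increasing sequence of lattices, each of which is used in one annulus. For $j\geq1$ let
\begin{equation*}
L_j=4^{-j}\Z^{2d},\qquad v_j=4^{-2dj},\qquad J_j=\{\lambda\in L_j:2^{j-2}\leq|\lambda|\leq2^{j+3}\}.
\end{equation*}
Thus $v_j$ is the covolume of $L_j$, and $\#J_j\leq e^{Cj}$. In this section we show that about $j^5$ points per unit cube can stand in for all of $J_j$. The first step is an entropy bound.

\begin{lem}\label{lem:entropy}
For $0<t\leq1$ the set $\{\F_WT|_{J_j}:\|T\|_{\tco}\leq1\}$ can be covered by $\exp(Cj^2/t^2)$ balls of radius $t$ in $\ell^\infty(J_j)$.
\end{lem}
\begin{proof}
Put $q=2j$. On the real vector space of self-adjoint polynomials with spreading support in $J_j$, define $\|G\|_q=\tau(G^q)^{1/q}$ and $\Theta(G)=\frac12\|G\|_q^2$. The spreading support of $G^j$ consists of points of $L_j$ of length at most $j2^{j+3}$, and there are at most $e^{Cj}$ of these. By \eqref{eq:polynorms} we have $\|G\|^j=\|G^j\|\leq e^{Cj}\tau(G^q)^{1/2}$, that is,
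\begin{equation*}
\|G\|\leq C_1\|G\|_q
\end{equation*}
with $C_1$ depending only on $d$.

The function $\Theta$ is continuously differentiable. For $X$ in the same space with $\|X\|\leq1$, let $h(s)=\tau((G+sX)^q)$. Then $h''\leq q(q-1)h^{1-2/q}$ by \eqref{eq:holder}. Since $2/q\leq1$, it follows that $(\frac12h^{2/q})''\leq q^{-1}h^{2/q-1}h''\leq q$ wherever $G+sX\neq0$. Therefore
\begin{equation}\label{eq:smooth}
\Theta(G+sX)\leq\Theta(G)+s\,\Theta'(G)X+qs^2/2.
\end{equation}

Let $\mathcal X$ be the set of operators $\pm\re\rho(\lambda)$ and $\pm\im\rho(\lambda)$ with $\lambda\in J_j$, and let $T$ be self-adjoint with $\|T\|_{\tco}\leq1$. Start with $G=0$. As long as some $X\in\mathcal X$ satisfies $\tr(XT)-\Theta'(G)X>t$, replace $G$ by $G+(t/q)X$. By \eqref{eq:smooth} each step lowers $\Theta(G)-\tr(GT)$ by at least $t^2/(2q)$. This quantity starts at zero and is bounded below by $\frac12\|G\|_q^2-C_1\|G\|_q\geq-C_1^2/2$. So the process stops after at most $C_1^2q/t^2$ steps.

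At that point $|\tr(XT)-\Theta'(G)X|\leq t$ for all $X\in\mathcal X$, and hence $G$ determines $\F_WT$ on $J_j$ up to an error $2t$. The number of possible outcomes $G$ is at most
\begin{equation*}
(4\#J_j+1)^{C_1^2q/t^2}\leq\exp(Cj^2/t^2).
\end{equation*}
For general $T$ we apply this to $\re T$ and $\im T$, with $t/4$ in place of $t$.
\end{proof}

\begin{prop}\label{prop:sparse}
There is $j_0$ such that for every $j\geq j_0$ one can find a symmetric set $\Lambda_j\subset J_j$ with at most $Cj^5$ points in each unit ball and
\begin{equation*}
v_j\sum_{\lambda\in J_j}|\F_WT(\lambda)|^2\leq\frac{C}{j^5}\sum_{\lambda\in\Lambda_j}|\F_WT(\lambda)|^2+\frac{C}{j^2}\|T\|_{\tco}^2\qquad\text{for all }T\in\tco.
\end{equation*}
\end{prop}
\begin{proof}
Include each point of $J_j$ in $\Lambda_j$ independently with probability $p=j^5v_j$, which is less than one for large $j$. The number $n$ of selected points in a cube $m+[0,1)^{2d}$, $m\in\Z^{2d}$, satisfies $\mathbb E\,e^n\leq e^{2j^5}$. So $n>3j^5$ has probability at most $e^{-j^5}$, and only $e^{Cj}$ cubes meet $J_j$.

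For a fixed $E\subset J_j$ we have $\mathbb E\,e^{-\#(E\cap\Lambda_j)}\leq e^{-p\#E/2}$. Thus
\begin{equation}\label{eq:chernoff}
p\,\#E\leq2\,\#(E\cap\Lambda_j)+2u
\end{equation}
fails with probability at most $e^{-u}$. Let $l_0\leq Cj$ be the least integer with $4^{l_0}\geq\#J_j$. For each $t=2^{-l}$, $1\leq l\leq l_0$, take a covering as in lemma \ref{lem:entropy} by at most $\exp(C_2j^2/t^2)$ balls of radius $t/4$. For each centre $y'$ we apply \eqref{eq:chernoff} to $E=\{|y'|>3t/4\}$, with $u=(C_2+1)j^2/t^2$. The probability that one of these inequalities fails is at most $l_0e^{-j^2}$. For large $j$ we may therefore fix $\Lambda_j$ such that all of them hold and no cube contains more than $3j^5$ points.

Let $y=\F_WT|_{J_j}$ with $\|T\|_{\tco}\leq1$. If $\|y-y'\|_\infty\leq t/4$, then $\{|y|>t\}\subset E\subset\{|y|>t/2\}$, so
\begin{equation*}
p\,\#\{\lambda\in J_j:|y(\lambda)|>t\}\leq2\,\#\{\lambda\in\Lambda_j:|y(\lambda)|>t/2\}+Cj^2/t^2.
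\end{equation*}
We multiply by $t^2$ and sum over $l$, using the pointwise bounds
\begin{equation*}
|y|^2\leq4^{-l_0}+4\sum_{l=1}^{l_0}4^{-l}\chi_{\{|y|>2^{-l}\}},\qquad\sum_{l\geq1}4^{-l}\chi_{\{|y|>2^{-l-1}\}}\leq6|y|^2.
\end{equation*}
This gives $p\sum_{J_j}|y|^2\leq C\sum_{\Lambda_j}|y|^2+Cj^3$. It remains to divide by $j^5$ and to replace $\Lambda_j$ by $\Lambda_j\cup(-\Lambda_j)$.
\end{proof}

\begin{rem}
Proposition \ref{prop:sparse} is a one-sided relative of the restricted isometry theorems of Rudelson and Vershynin \cite{RV} and Liu \cite{Liu}. Counting the runs of a greedy algorithm to bound covering numbers is a method from learning theory, see Zhang \cite{Zhang}. We have given the proofs because we need all of $\tco$, with no restriction on the location of $T$ in phase space.
\end{rem}

We fix these sets, and for $k\geq j_0$ we put
\begin{equation*}
\Gamma_k=\bigcup_{j\geq k}\Lambda_j.
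\end{equation*}
A unit ball meets a bounded number of the sets $J_j$, and $w$ is comparable to $j^{-5}$ on $J_j$. Hence $\Gamma_k$ is discrete and satisfies \eqref{eq:density}.

The samples of a trace class operator need not belong to $\ell^2_w$. We therefore measure them in a weaker way, which ignores errors of small trace norm. For a discrete symmetric set $\Gamma$ and $T\in\tco$, define
\begin{equation*}
N_\Gamma(T)=\inf_{E\in\tco}\left(\|\F_W(T-E)\|_{\ell^2_w(\Gamma)}+\|E\|_{\tco}\right).
\end{equation*}
This is a seminorm which increases with $\Gamma$, and $N_\Gamma(T)=0$ if and only if $\F_WT=0$ on $\Gamma$. By the definition and \eqref{eq:covariance},
\begin{equation}\label{eq:N}
N_\Gamma(T)\leq\min\left(\|T\|_{\tco},\|\F_WT\|_{\ell^2_w(\Gamma)}\right),\qquad N_\Gamma(T^*)=N_\Gamma(\alpha_\zeta T)=N_\Gamma(T).
\end{equation}

\begin{cor}\label{cor:test}
Let $k\geq j_0$, and let $H=\sum_{j\geq k}G_j$ be a finite sum of polynomials with $\spr G_j\subset J_j$. If $\|H\|\leq M$ and $\sum_jv_j^{-1}|G_j|_2^2\leq M^2$, then
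\begin{equation*}
|\tr(H^*T)|\leq CM\left(N_{\Gamma_k}(T)+k^{-1/2}\|T\|_{\tco}\right)\qquad\text{for all }T\in\tco.
\end{equation*}
\end{cor}
\begin{proof}
For $E\in\tco$, the Cauchy-Schwarz inequality and proposition \ref{prop:sparse} give
\begin{align*}
|\tr(H^*(T-E))|&\leq M\Big(\sum_{j\geq k}v_j\sum_{\lambda\in J_j}|\F_W(T-E)(\lambda)|^2\Big)^{1/2}\\
&\leq CM\left(\|\F_W(T-E)\|_{\ell^2_w(\Gamma_k)}+k^{-1/2}\|T\|_{\tco}+\|E\|_{\tco}\right).
\end{align*}
Add $|\tr(H^*E)|\leq M\|E\|_{\tco}$ and take the infimum over $E$.
\end{proof}

\section{Filters from noncommutative Riesz products}\label{sec:riesz}
We now construct the filters $H$ to which corollary \ref{cor:test} will be applied. They imitate a rank-one operator $Y$ that sends a signal located near the origin to a signal located far away. A polynomial is never close to $Y$ in norm when $\|Y\|=1$, but it can be close to $Y$ whenever the input \textit{or} the output is confined to a given ball.

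\begin{prop}\label{prop:riesz}
There are constants $C_0$ and $k_0\geq j_0$, depending only on $d$, with the following property. Let $k\geq k_0$, and let $\xi,\eta\in\HS$ satisfy $\nu_\xi(\Rdd\setminus B_{2^k})\leq1$ and $\|\eta\|\leq1$. Put
\begin{equation*}
Y=\left((I-\A_{2^k})\xi\right)\otimes\left(\A_{2^{k-4}}\eta\right),\qquad\A=\A_{2^{k+4}}.
\end{equation*}
Then $\|Y\|\leq1$, and there is a polynomial $H$ such that
\begin{enumerate}
\item $\|H\|\leq C_0$,
\item $|\tr(H^*T)|\leq C_0\left(N_{\Gamma_k}(T)+k^{-1/2}\|T\|_{\tco}\right)$ for all $T\in\tco$,
\item $\|(H-Y)\A\|+\|\A(H-Y)\|\leq C_02^{-k}$.
\end{enumerate}
\end{prop}
\begin{proof}
We take $k_0=\max(j_0,6)$. The bound on $\|Y\|$ follows from \eqref{eq:cs}. The errors that lemma \ref{lem:offdiag} produces at scale $j$ will have the form $Ce^{Cj-c4^j}$, and we bound all of them by $C2^{-j}$.

\textit{Step 1: periodization.} For $j\geq k$ let $\Omega_j=B_{2^{j+1}}\setminus B_{2^j}$ and
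\begin{equation*}
\xi_j=\A_{\Omega_j}\xi,\qquad a_j=\nu_\xi(\Omega_j)^{1/2},\qquad\eta_0=\A_{2^{k-4}}\eta,\qquad Y_j=\xi_j\otimes\eta_0.
\end{equation*}
Then $\sum a_j^2\leq1$, $\|\xi_j\|\leq a_j$, and $Y=\sum_{j\geq k}Y_j$ in norm. Let $\Pi_j=\sum_{\gamma\in4^j\Z^{2d}}\alpha_\gamma(Y_j)$. By \eqref{eq:cs},
\begin{equation*}
|\inner{\alpha_\gamma(Y_j)u}{u'}|\leq a_j\,\nu_u(B(\gamma,2^{j+1}))^{1/2}\,\nu_{u'}(B(\gamma,2^{j+1}))^{1/2}.
\end{equation*}
These balls are disjoint, and for $\gamma\neq0$ they lie in $O_j=\{|z|\geq4^j/2\}$. Summing over $\gamma$ we find
\begin{equation}\label{eq:alias}
\|\Pi_j\|\leq a_j,\qquad\max\left(\|(\Pi_j-Y_j)u\|,\|(\Pi_j-Y_j)^*u\|\right)\leq\nu_u(O_j)^{1/2}.
\end{equation}
By \eqref{eq:janssen} we have $\Pi_j=v_j\sum_{\lambda\in L_j}\inner{\xi_j}{\rho(\lambda)\eta_0}\rho(\lambda)$. In particular
\begin{equation*}
v_j\sum_{\lambda\in L_j}|\inner{\xi_j}{\rho(\lambda)\eta_0}|^2=\inner{\Pi_j\eta_0}{\xi_j}\leq a_j^2.
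\end{equation*}
Let $K_j$ be the part of the series for $\Pi_j$ with $2^{j-1}\leq|\lambda|\leq2^{j+2}$. For any other $\lambda$, the distance from $\Omega_j$ to $B(\lambda,2^{k-4})$ is at least $\frac14\max(2^j,|\lambda|)$. So \eqref{eq:cs} and lemma \ref{lem:offdiag} give $|\inner{\xi_j}{\rho(\lambda)\eta_0}|\leq C\exp(-\max(4^j,|\lambda|^2)/16)$ for the omitted terms. We conclude that
\begin{equation}\label{eq:K}
\|K_j-\Pi_j\|\leq C2^{-j},\qquad\sum_{j\geq k}\|K_j\|^2\leq C,\qquad|K_j|_2^2\leq v_ja_j^2.
\end{equation}

\textit{Step 2: the Riesz product.} The norms $\|K_j\|$ are only square summable, so we multiply instead of adding. Put $H_j=0$ and $D_j=I$ for $j<k+8$, and for $j\geq k+8$ define
\begin{equation*}
\begin{pmatrix}H_j\\D_j\end{pmatrix}=\begin{pmatrix}I&K_j\\-K_j^*&I\end{pmatrix}\begin{pmatrix}H_{j-5}\\D_{j-5}\end{pmatrix}.
\end{equation*}
The matrix is the identity plus a skew-adjoint operator, so its norm is $(1+\|K_j\|^2)^{1/2}$. By \eqref{eq:K} it follows that $\|H_j\|,\|D_j\|\leq C$ for all $j$.

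By induction, the spreading supports of $H_j$ and $D_j$ lie in $L_j\cap\{|\lambda|\leq2^{j+3}\}$. Indeed, the lattices are nested, so those of $H_{j-5}$ and $D_{j-5}$ lie in $L_j\cap\{|\lambda|\leq2^{j-2}\}$, and therefore
\begin{equation}\label{eq:spectra}
\spr(K_jD_{j-5})\subset J_j,\qquad\spr(K_j^*H_{j-5})\subset J_j.
\end{equation}
By \eqref{eq:polynorms} we also get $|D_{j-5}|_1+|K_j^*H_{j-5}|_1\leq e^{Cj}$.

Choose $n\geq k+13$ with $\|Y-\sum_{j=k}^nY_j\|\leq2^{-k}$, and let
\begin{equation*}
H=\sum_{j=k}^nK_jD_{j-5}=(K_k+\dots+K_{k+7})+(H_{n-4}+\dots+H_n).
\end{equation*}
The second expression proves (1). By \eqref{eq:polynorms} and \eqref{eq:K} we have $|K_jD_{j-5}|_2^2\leq Cv_ja_j^2$, so (2) follows from the first expression, \eqref{eq:spectra} and corollary \ref{cor:test}.

\textit{Step 3: comparison with $Y$.} We write
\begin{equation}\label{eq:split}
H-\sum_{j=k}^nY_j=\sum_{j=k}^n(K_j-Y_j)D_{j-5}+\sum_{j=k+13}^nY_j(D_{j-5}-I).
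\end{equation}
Let $\|u\|\leq1$. Since $4^j/2-2^{k+4}-2^{j-2}\geq2^j$, lemma \ref{lem:offdiag} shows that $\nu_{D_{j-5}\A u}(O_j)^{1/2}$ and $\nu_{\A u}(O_j)^{1/2}$ are at most $C2^{-j}$. Together with \eqref{eq:alias} and \eqref{eq:K} this gives
\begin{equation*}
\|(K_j-Y_j)D_{j-5}\A\|+\|\A(K_j-Y_j)D_{j-5}\|\leq C2^{-j},
\end{equation*}
which takes care of the first sum in \eqref{eq:split}.

In the second sum, $\Omega_j$ has distance at least $2^{j-1}$ from $B_{2^{k+4}}$. Hence $\|\A Y_j\|\leq\|\A\xi_j\|\leq C2^{-j}$, which gives the estimate with $\A$ on the left. With $\A$ on the right we have
\begin{equation*}
\sum_jY_j(D_{j-5}-I)\A u=\sum_j\epsilon_j\xi_j,\qquad\epsilon_j=\inner{(D_{j-5}-I)\A u}{\eta_0}.
\end{equation*}
The polynomial $I-D_{j-5}$ is a sum of terms $K_l^*H_{l-5}$ with distinct $l\geq k+8$. By \eqref{eq:spectra}, lemma \ref{lem:offdiag} applies to such a term with $\Omega=B_{2^{k+4}}$, $\Omega'=B_{2^{k-4}}$ and $t=2^{l-3}$. Thus $|\epsilon_j|\leq C2^{-k}$ for every $j$. As the sets $\Omega_j$ are disjoint,
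\begin{equation*}
\Big\|\sum_j\epsilon_j\xi_j\Big\|\leq\Big\|\sum_j\epsilon_j\chi_{\Omega_j}V_\varphi\xi\Big\|\leq\sup_j|\epsilon_j|\leq C2^{-k}.
\end{equation*}
This proves (3).
\end{proof}

\begin{rem}
The recursion in step 2 is of Rudin-Shapiro type. In the scalar case it is a classical way to build bounded functions with prescribed lacunary Fourier coefficients, see Fournier \cite{Fournier}. What matters here is that the factors $D_{j-5}$ keep the periodic copies of the $Y_j$ from adding up, while they leave the copy at the origin almost unchanged.
\end{rem}

\section{A discrete Moyal inequality}\label{sec:moyal}
For an operator $\psi\otimes\phi$ we apply proposition \ref{prop:riesz} at the first scale where $\psi$ and $\phi$ are concentrated in a common ball. The minimality of that scale is the source of the uniform constant.

\begin{thm}\label{thm:moyal}
There are a finite symmetric set $F\subset\Rdd$ and $c>0$ such that every discrete symmetric set $\Lambda\supset\Gamma_{j_0}\cup F$ satisfies
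\begin{equation*}
\|V_\phi\psi\|_{\ell^2_w(\Lambda)}\geq N_\Lambda(\psi\otimes\phi)\geq c\,\|\psi\|\|\phi\|\qquad\text{for all }\psi,\phi\in\HS.
\end{equation*}
\end{thm}
\begin{proof}
The first inequality is \eqref{eq:N}. For the second, let $n_d$ be such that a ball of radius $128$ is covered by $n_d$ unit balls with centres in it, and put
\begin{equation*}
b=\frac1{2n_d},\qquad\delta=\min\left(\frac1{32},\frac b{4(C_0+1)}\right).
\end{equation*}
Fix $l_0\geq k_0+3$ with $2C_0(l_0-3)^{-1/2}\leq b\delta/4$.

Let $\|\psi\|=\|\phi\|=1$. Call a ball \textit{good} if its complement has measure at most $\delta^2$ for both $\nu_\psi$ and $\nu_\phi$. Let $l\geq l_0$ be the least integer for which a good ball of radius $2^l$ exists.

\textit{Case 1: $l>l_0$.} Put $k=l-3$ and $r=2^{k-4}=2^l/128$. The good ball contains points $z_\psi$ and $z_\phi$ with
\begin{equation*}
\nu_\psi(B(z_\psi,r))\geq b,\qquad\nu_\phi(B(z_\phi,r))\geq b.
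\end{equation*}
Suppose that both $\nu_\psi(\Rdd\setminus B(z_\phi,16r))$ and $\nu_\phi(\Rdd\setminus B(z_\psi,16r))$ were at most $\delta^2$. Since $\delta^2<b$, the ball $B(z_\psi,r)$ would meet $B(z_\phi,16r)$. Then $B(z_\psi,64r)$ would be a good ball of radius $2^{l-1}$, contrary to the choice of $l$.

By \eqref{eq:N} we may interchange $\psi$ and $\phi$, and we may apply the same time-frequency shift to both. So we may assume that $z_\phi=0$ and
\begin{equation*}
s:=\nu_\psi(\Rdd\setminus B_{2^k})^{1/2}>\delta.
\end{equation*}
Apply proposition \ref{prop:riesz} with $\xi=\psi/s$ and $\eta=\phi$. Then
\begin{equation*}
\inner{\psi}{Y\phi}=s\,\nu_\phi(B_r)\geq b\delta.
\end{equation*}
The good ball contains $0$, so it lies in $B_{2^{k+4}}$. By \eqref{eq:cs}, both $(I-\A)\psi$ and $(I-\A)\phi$ have norm at most $\delta$. From
\begin{equation*}
H-Y=(H-Y)\A+\A(H-Y)(I-\A)+(I-\A)(H-Y)(I-\A)
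\end{equation*}
we get $|\inner{\psi}{(H-Y)\phi}|\leq C_02^{-k}+(C_0+1)\delta^2$. Since $\inner{\psi}{H\phi}=\tr(H^*(\psi\otimes\phi))$, part (2) of the proposition yields
\begin{equation*}
C_0N_\Lambda(\psi\otimes\phi)\geq b\delta-(C_0+1)\delta^2-2C_0k^{-1/2}\geq b\delta/2.
\end{equation*}

\textit{Case 2: $l=l_0$.} After a common shift, $\psi$ and $\phi$ belong to the set $\mathcal K$ of unit vectors $u$ with $\|u-\A_{2^{l_0}}u\|\leq\delta$. As $\A_{2^{l_0}}$ is compact, $\mathcal K$ contains a finite $3\delta$-net. The polynomials form an irreducible $*$-algebra. By Kaplansky's density theorem, for each pair $u,u'$ in the net there is a polynomial $G$ with $\|G\|\leq1$ and $|\inner{u}{Gu'}|\geq3/4$.

These finitely many polynomials do not depend on $\psi$ and $\phi$. Let $F$ be a finite symmetric set containing their spreading supports. Each of them then satisfies $|\tr(G^*T)|\leq CN_\Lambda(T)$ for $T\in\tco$, and one of them satisfies $|\inner{\psi}{G\phi}|\geq3/4-6\delta\geq1/2$. This completes the proof.
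\end{proof}

\subsection{Gabor frames and multiwindow STFT-filters}
Moyal's identity says that the multiwindow STFT-filter with constant mask $1$ and any state $S$ is the identity. By the next result, the discrete mask $\sum_\lambda w(\lambda)\delta_\lambda$ gives a filter that is bounded below, uniformly in $S$.

\begin{cor}
Let $\Lambda$ be as in theorem \ref{thm:moyal}, and assume that it satisfies \eqref{eq:density}.
\begin{enumerate}
\item For every state $S$ and every $\psi\in\HS$ we have $\sum_{\lambda\in\Lambda}w(\lambda)Q_S(\psi)(\lambda)\geq c\|\psi\|^2$.
\item For every non-zero $\phi\in\HS$ the system $\{\pi(\lambda)\phi\}_{\lambda\in\Lambda}$ is complete.
\item For every non-zero $\phi$ in the Feichtinger algebra $M^1(\R^d)$, the system $\{w(\lambda)^{1/2}\pi(\lambda)\phi\}_{\lambda\in\Lambda}$ is a frame with bounds $c\|\phi\|^2$ and $C\|\phi\|_{M^1}^2$.
\end{enumerate}
\end{cor}
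\begin{proof}
By the spectral theorem $Q_S(\psi)$ is a convex combination of spectrograms with normalized windows. So (1), (2) and the lower bound in (3) follow from the theorem. The upper bound follows from \eqref{eq:density} and the estimate
\begin{equation*}
\sum_{m\in\Z^{2d}}\sup_{z\in m+[0,1]^{2d}}|V_\phi\psi(z)|^2\leq C\|\phi\|_{M^1}^2\|\psi\|^2
\end{equation*}
from \cite[Thm.~12.2.1]{Grochenig}.
\end{proof}

\begin{exmp}
The lattice $a\Z^{2d}$ does not have property (2), however small $a$ is. If $\phi$ is supported in $[0,a/2]^d$ and $\psi$ in $[a/2,a]^d$, then $V_\phi\psi$ vanishes on all of $a\Z^d\times\R^d$.
\end{exmp}

\section{Uniqueness for operators of finite rank}\label{sec:finiterank}
Theorem \ref{thm:moyal} has no analogue for rank two. For Schwartz $\psi$ and a large $\zeta$ such that $e^{2\pi i\sigma(\zeta,\lambda)}$ is close to $1$ on a large finite part of $\Lambda$, the operator $\psi\otimes\psi-\alpha_\zeta(\psi\otimes\psi)$ has arbitrarily small samples. We must therefore argue locally.

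Fix $r\geq1$ and $m\geq j_0$, and write $N=N_{\Gamma_m}$. For tuples $\Psi=(\psi_1,\dots,\psi_r)$ and $\Phi=(\phi_1,\dots,\phi_r)$ in the Hilbert space $\mathcal H=\HS^r$ we put $\Psi\otimes\Phi=\sum_p\psi_p\otimes\phi_p$, so that $\|\Psi\otimes\Phi\|_{\tco}\leq\|\Psi\|\|\Phi\|$. Operators act on tuples entry by entry. We call $(\Psi,\Phi)$ an \textit{independent pair} if each of the two tuples is linearly independent. The operators of rank $r$ are exactly the products $\Psi\otimes\Phi$ of independent pairs.

\subsection{The linearized problem}
Let $P_n$ be the orthogonal projection onto the span of the Hermite functions of degree at most $n$. The samples control a perturbation of an independent pair, apart from finitely many Hermite coefficients.

\begin{lem}\label{lem:fredholm}
For every independent pair $(\Psi,\Phi)$ there are a bounded open neighbourhood $\mathcal U\subset\mathcal H\times\mathcal H$, a constant $M$ and a projection $P=P_n$ such that
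\begin{equation*}
\|U\|+\|U'\|\leq M\left(N(U\otimes\tilde\Phi+\tilde\Psi\otimes U')+\|PU\|+\|PU'\|\right)
\end{equation*}
for all $(\tilde\Psi,\tilde\Phi)\in\mathcal U$ and all $U,U'\in\mathcal H$.
\end{lem}
\begin{proof}
Since $N\leq\|\cdot\|_{\tco}$, the inequality at $(\Psi,\Phi)$ implies the inequality on a neighbourhood with twice the constant. Suppose that it fails at $(\Psi,\Phi)$ for all $M$ and $P$. Then there are $U_n,U_n'$ with $\|U_n\|+\|U_n'\|=1$ such that $T_n=U_n\otimes\Phi+\Psi\otimes U_n'$ satisfies
\begin{equation*}
N(T_n)+\|P_nU_n\|+\|P_nU_n'\|\to0.
\end{equation*}
In particular $U_n$ and $U_n'$ tend weakly to zero. After passing to a subsequence, reordering, and taking adjoints if necessary, we may assume that the first entry $u_n$ of $U_n$ has norm at least $1/(2r)$. Choose a unit vector $\eta$ orthogonal to $\phi_2,\dots,\phi_r$ with $\beta=\inner{\phi_1}{\eta}>0$.

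Fix $k\geq\max(k_0,m)$. Let $Y^{(n)}$ and $H^{(n)}$ be the operators given by proposition \ref{prop:riesz} for $\xi=u_n$ and this $\eta$. Below, $\epsilon_k$ denotes quantities that do not depend on $n$ and tend to zero as $k\to\infty$. By parts (1) and (3) of the proposition and the strong convergence $\A_R\to I$,
\begin{equation*}
\|(H^{(n)}-Y^{(n)})\phi_p\|+\|(H^{(n)}-Y^{(n)})^*\psi_p\|\leq\epsilon_k,\qquad1\leq p\leq r.
\end{equation*}
Since $u_n\to0$ weakly and $\A_{2^k}$ is compact, we have as $n\to\infty$ that
\begin{equation*}
\|Y^{(n)*}\psi_p\|\to0,\qquad\|Y^{(n)}\phi_p-\inner{\phi_p}{\A_{2^{k-4}}\eta}u_n\|\to0.
\end{equation*}
The coefficient of $u_n$ is within $\epsilon_k$ of $\beta$ for $p=1$, and within $\epsilon_k$ of $0$ for $p>1$. Inserting this into
\begin{equation*}
\tr(H^{(n)*}T_n)=\inner{U_n}{H^{(n)}\Phi}_{\mathcal H}+\inner{H^{(n)*}\Psi}{U_n'}_{\mathcal H},
\end{equation*}
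we obtain $\liminf_n|\tr(H^{(n)*}T_n)|\geq\beta/(4r^2)-\epsilon_k$. On the other hand the $T_n$ are bounded in $\tco$, so part (2) of the proposition gives $\limsup_n|\tr(H^{(n)*}T_n)|\leq\epsilon_k$. For large $k$ this is a contradiction.
\end{proof}

\subsection{Regularity of the undetected operators}
Let $\mathcal Z$ be the set of independent pairs with $\F_W(\Psi\otimes\Phi)=0$ on $\Gamma_m$. By \eqref{eq:covariance} it is invariant under simultaneous time-frequency shifts. We can therefore use lemma \ref{lem:fredholm} in the way an elliptic estimate is used in the method of difference quotients.

\begin{lem}\label{lem:analytic}
If $(\Psi,\Phi)\in\mathcal Z$, then $e^{\epsilon|\cdot|}\Psi\in\mathcal H$ and $e^{\epsilon|\cdot|}\hat\Phi\in\mathcal H$ for some $\epsilon>0$.
\end{lem}
\begin{proof}
Take $\mathcal U$, $M$ and $P$ from lemma \ref{lem:fredholm}. Let $X$ be one of the position operators $t_l$ or one of the momentum operators $(2\pi i)^{-1}\partial_l$. For real $s$ we have $e^{isX}=\rho(\zeta)$ for some $\zeta$. With $\Delta=e^{isX}-I$, the Leibniz rule for differences reads
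\begin{equation*}
(\alpha_\zeta-\mathrm{id})^n(\Psi\otimes\Phi)=\sum_{p=0}^n\binom np\,\Delta^p\Psi\otimes e^{ipsX}\Delta^{n-p}\Phi.
\end{equation*}
The seminorm $N$ vanishes on the left-hand side. For fixed $n\geq1$ and small $s$ the pair $(\Psi,e^{insX}\Phi)$ lies in $\mathcal U$. Applying the lemma to the terms $p=0$ and $p=n$, we get
\begin{equation}\label{eq:differences}
\|\Delta^n\Psi\|+\|\Delta^n\Phi\|\leq M\sum_{0<p<n}\binom np\|\Delta^p\Psi\|\|\Delta^{n-p}\Phi\|+M\|P\Delta^n\|(\|\Psi\|+\|\Phi\|).
\end{equation}
The range of $P$ is spanned by finitely many Hermite functions, so $\|P\Delta^n\|\leq|s|^n\|X^nP\|\leq|s|^nM_1^nn!$ for some $M_1$.

Suppose that $\Psi$ and $\Phi$ lie in the domain of $X^p$ for all $p<n$, and put $b_p=(\|X^p\Psi\|+\|X^p\Phi\|)/p!$. We divide \eqref{eq:differences} by $n!|s|^n$, use $\|\Delta^pu\|\leq|s|^p\|X^pu\|$, and let $s\to0$. By the spectral theorem and Fatou's lemma, $\Psi$ and $\Phi$ lie in the domain of $X^n$ and
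\begin{equation*}
b_n\leq M\sum_{0<p<n}b_pb_{n-p}+M_2^n,
\end{equation*}
with $M_2$ independent of $n$. By induction this holds for all $n\geq1$.

It follows that $b_n$ is at most the $n$th Taylor coefficient of the solution $f$ of
\begin{equation*}
f(y)=Mf(y)^2+\frac{M_2y}{1-M_2y},\qquad f(0)=0.
\end{equation*}
This solution is analytic near $0$ by the implicit function theorem. Hence $\sum_nb_n\epsilon^n<\infty$ for some $\epsilon>0$, and $\Psi,\Phi$ lie in the domain of $e^{\epsilon|X|}$. As this is true for each of the $2d$ choices of $X$, the lemma follows.
\end{proof}

\subsection{Generic additional points}
Let $z_1,z_2,\dots$ be independent random points, where $z_n$ is uniformly distributed in the cube $I_n=(2^n,0,\dots,0)+[0,1]^{2d}$.

\begin{thm}\label{thm:finiterank}
Almost surely the following holds. If $T$ has finite rank and $\F_WT$ vanishes at all but finitely many points of $\Gamma_{j_0}\cup\{z_1,z_2,\dots\}$, then $T=0$.
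\end{thm}
\begin{proof}
A non-zero $T$ of this kind comes from a pair in $\mathcal Z$ for some $r$ and $m$, so we may fix $r$ and $m$. Since $\mathcal H$ is separable, $\mathcal Z$ is covered by countably many of the neighbourhoods $\mathcal U$ of lemma \ref{lem:fredholm}. By lemma \ref{lem:analytic} it is then a countable union of sets
\begin{equation*}
\mathcal K=\{(\Psi,\Phi)\in\mathcal Z\cap\mathcal U:\|e^{|\cdot|/R}\Psi\|+\|e^{|\cdot|/R}\hat\Phi\|\leq R\},\qquad R\in\N.
\end{equation*}
Fix such a set, and write $f_\kappa=\F_W(\Psi\otimes\Phi)$ for $\kappa=(\Psi,\Phi)\in\mathcal K$. It suffices to show that almost surely no $f_\kappa$ vanishes at infinitely many $z_n$.

\textit{The set $\mathcal K$ has finite dimension.} For two pairs $(\Psi,\Phi)$ and $(\Psi',\Phi')$ in $\mathcal K$, the seminorm $N$ vanishes on
\begin{equation*}
\Psi'\otimes\Phi'-\Psi\otimes\Phi=(\Psi'-\Psi)\otimes\Phi'+\Psi\otimes(\Phi'-\Phi).
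\end{equation*}
We may choose $\mathcal U$ to be a product of two balls, so that $(\Psi,\Phi')\in\mathcal U$. By lemma \ref{lem:fredholm}, $P$ then maps $\mathcal K$ in a bi-Lipschitz way onto a bounded subset of a space of some finite real dimension $D$. So $\mathcal K$ contains $\epsilon$-nets with $O(\epsilon^{-D})$ elements.

\textit{The functions $f_\kappa$ are analytic.} We have
\begin{equation*}
f_\kappa(x,\omega)=e^{\pi ix\cdot\omega}\inner{\pi(0,-\omega)\Psi}{\pi(x,0)\Phi}_{\mathcal H}.
\end{equation*}
By the definition of $\mathcal K$, both entries of the inner product are real analytic $\mathcal H$-valued functions, and each of their derivatives is bounded uniformly in $\kappa$. Hence $f_\kappa$ is real analytic, and its derivatives are bounded on each cube $I_n$ uniformly in $\kappa$. It does not vanish identically, since $\F_W$ is injective. Moreover $\|f_\kappa-f_{\kappa'}\|_\infty=O(\|\kappa-\kappa'\|)$. The interpolation inequality $\|f\|_{C^s}^2\leq C_s\|f\|_{C^0}\|f\|_{C^{2s}}$ on a cube therefore gives, for fixed $s$ and $n$,
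\begin{equation}\label{eq:holdercont}
\|f_\kappa-f_{\kappa'}\|_{C^s(I_n)}=O(\|\kappa-\kappa'\|^{1/2}).
\end{equation}

\textit{Counting.} Fix a set $\mathcal I$ of $2D+1$ indices, and suppose that some $f_\kappa$ vanishes at $z_n$ for all $n\in\mathcal I$. These zeros have finite order. So there are operators $\mathcal D_n$ of the form $\re\partial^\beta$ or $\im\partial^\beta$, coordinate directions $l_n$ and a rational $b>0$ such that
\begin{equation}\label{eq:event}
\mathcal D_nf_\kappa(z_n)=0,\qquad|\partial_{l_n}\mathcal D_nf_\kappa(z_n)|>2b\qquad\text{for all }n\in\mathcal I.
\end{equation}
There are countably many choices of $\mathcal I$, $\mathcal D_n$, $l_n$ and $b$. We fix one and show that the event that \eqref{eq:event} holds for some $\kappa\in\mathcal K$ has outer probability zero.

Let $\epsilon$ be small. On this event, \eqref{eq:holdercont} provides a point $\kappa'$ of the $\epsilon$-net for which $g_n=\mathcal D_nf_{\kappa'}$ satisfies
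\begin{equation}\label{eq:sublevel}
|g_n(z_n)|=O(\epsilon^{1/2}),\qquad|\partial_{l_n}g_n(z_n)|>b\qquad\text{for all }n\in\mathcal I.
\end{equation}
Each segment in $I_n$ in the direction $l_n$ can be cut into a bounded number of pieces on which $\partial_{l_n}g_n$ varies by less than $b/2$. On a piece containing a point with $|\partial_{l_n}g_n|>b$, the function $g_n$ is monotone with slope at least $b/2$ in absolute value. So for fixed $\kappa'$ and $n$, condition \eqref{eq:sublevel} has probability $O(\epsilon^{1/2})$, uniformly in $\kappa'$. By independence, the event has outer probability
\begin{equation*}
O\left(\epsilon^{-D}\epsilon^{(2D+1)/2}\right)=O(\epsilon^{1/2}).
\end{equation*}
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{rem}
That $2D+1$ generic evaluations identify the members of a $D$-parameter analytic family is a theorem of Sontag \cite{Sontag}. We used a counting argument because $\mathcal K$ is not known to be an analytic set.
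\end{rem}

We fix points $z_n$ as in theorem \ref{thm:finiterank} and the set $F$ of theorem \ref{thm:moyal}, and from now on
\begin{equation*}
\Lambda=\Gamma_{j_0}\cup F\cup\{0\}\cup\{\pm z_n:n\geq1\}.
\end{equation*}
This set is symmetric and satisfies \eqref{eq:density}, so the first theorem of the introduction is proved.

\subsection{Filters with prescribed input and output}
Uniqueness removes the finite-dimensional error term from lemma \ref{lem:fredholm}. By duality, a filter that only uses the delays and Doppler shifts in $\Lambda$ can act in any prescribed way on finitely many signals.

\begin{cor}\label{cor:below}
Let $(\Psi,\Phi)$ be an independent pair.
\begin{enumerate}
\item If $(U,U')\mapsto U\otimes\Phi+\Psi\otimes U'$ is injective on a closed real subspace of $\mathcal H\times\mathcal H$, then there is $M$ such that $\|U\|+\|U'\|\leq MN_\Lambda(U\otimes\Phi+\Psi\otimes U')$ on this subspace.
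\item For any $\xi_1,\dots,\xi_r\in\HS$ there is a bounded operator $H$ in the weak*-closed span of $\{\pi(\lambda)\}_{\lambda\in\Lambda}$ with $H\phi_p=\xi_p$ for $1\leq p\leq r$.
\end{enumerate}
\end{cor}
\begin{proof}
If (1) fails, there is a normalized sequence $(U_n,U_n')$ in the subspace along which the seminorm tends to zero. Pass to a subsequence for which $PU_n$ and $PU_n'$ converge. By lemma \ref{lem:fredholm} it is a Cauchy sequence. Its limit gives a non-zero operator of finite rank on which $N_\Lambda$ vanishes, contradicting theorem \ref{thm:finiterank}.

For (2), part (1) with $U'=0$ shows that the functional $U\otimes\Phi\mapsto\sum_p\inner{u_p}{\xi_p}$ is bounded by a multiple of $N_\Lambda$. By the Hahn-Banach theorem it extends to $\tco$ with the same bound. The extension has the form $T\mapsto\tr(H^*T)$ for a bounded operator $H$, and $H\phi_p=\xi_p$. It annihilates every $T$ with $\F_WT=0$ on $\Lambda$, so $H$ lies in the weak*-closed span of the $\pi(\lambda)$.
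\end{proof}

\section{Phase retrieval for Cohen's class}\label{sec:cohen}
\subsection{Samples of the ambiguity function and the Wigner distribution}
We first apply theorem \ref{thm:finiterank} to differences of two operators of rank one.

\begin{thm}\label{thm:phase}
Let $\psi,\phi\in\HS$.
\begin{enumerate}
\item If $A(\psi,\psi)=A(\phi,\phi)$ on $\Lambda$, or if $W(\psi,\psi)=W(\phi,\phi)$ on $\frac12\Lambda$, then $\phi=e^{i\theta}\psi$ for some $\theta\in\R$.
\item For each $\psi\neq0$ there are $\epsilon,M>0$ such that $\|\phi-\psi\|<\epsilon$ implies
\begin{equation*}
\min_{\theta\in\R}\|\phi-e^{i\theta}\psi\|\leq M\,\|A(\phi,\phi)-A(\psi,\psi)\|_{\ell^2_w(\Lambda)}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{proof}
For (1), apply theorem \ref{thm:finiterank} to $\psi\otimes\psi-\phi\otimes\phi$ or to $\psi\otimes\check\psi-\phi\otimes\check\phi$. In both cases it follows that $\psi\otimes\psi=\phi\otimes\phi$.

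For (2), multiply $\phi$ by a phase so that $\inner{\phi}{\psi}\geq0$. This does not increase its distance to $\psi$. Put $u=\phi-\psi$. The map $u\mapsto u\otimes\psi+\psi\otimes u$ is injective on the real subspace where $\inner{u}{\psi}$ is real. By corollary \ref{cor:below} and \eqref{eq:N},
\begin{equation*}
\|u\|\leq MN_\Lambda(u\otimes\psi+\psi\otimes u)\leq MN_\Lambda(\phi\otimes\phi-\psi\otimes\psi)+M\|u\|^2.
\end{equation*}
For $\|u\|<1/(2M)$ the last term can be absorbed on the left.
\end{proof}

\begin{rem}
The proof of (1) shows as well that all mixed states of finite rank are distinguished by their Wigner functions on $\frac12\Lambda$, with no bound on the rank or the energy. The estimate in (2) cannot hold globally, by the example at the start of section \ref{sec:finiterank}.
\end{rem}

\subsection{Underspread distributions in Cohen's class}
An operator is called underspread when its spreading function lives on a set of small measure. Provided that this set is allowed to be unbounded, such an operator may still define a distribution that loses no information about the signal.

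\begin{thm}\label{thm:cohen}
Let $\Omega\subset\Rdd$ be any open set containing $\Lambda$. There is a state $S$ with $\operatorname{supp}\F_WS\subset\Omega$ such that $Q_S(\psi)=Q_S(\phi)$ implies $\phi=e^{i\theta}\psi$ for some $\theta\in\R$, for all $\psi,\phi\in\HS$.
\end{thm}
\begin{proof}
Choose radii $0<r_\lambda=r_{-\lambda}\leq r_0\leq1$ such that the closures of the balls $B(\lambda,r_\lambda)$, $\lambda\in\Lambda$, are disjoint and contained in $\Omega$. Their union is closed, because $\Lambda$ is discrete.

For $\lambda\neq0$ let $K$ be an operator of Hilbert-Schmidt norm one with $\F_WK$ supported in $B_{r_\lambda/2}$, and put $R_\lambda=KK^*$. Then $R_\lambda$ is a state, and $\F_WR_\lambda(z)$ is the Hilbert-Schmidt inner product of $\rho(-z)K$ and $K$. By \eqref{eq:covariance} and the unitarity of $\F_W$, it vanishes for $|z|\geq r_\lambda$. Now consider the positive operator
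\begin{equation*}
S_\lambda=(I+\rho(\lambda))R_\lambda(I+\rho(\lambda))^*=R_\lambda+\alpha_\lambda(R_\lambda)+\rho(\lambda)R_\lambda+R_\lambda\rho(-\lambda).
\end{equation*}
By \eqref{eq:covariance}, $\F_WS_\lambda$ vanishes outside the balls of radius $r_\lambda$ around $0$ and $\pm\lambda$. Its value is $2$ at the origin and $1$ at $\pm\lambda$.

Let $S=\sum_{\lambda\neq0}t_\lambda S_\lambda$, where $t_\lambda>0$ and $\sum t_\lambda=1/2$. Then $S$ is a state, $\F_WS$ is supported in $\Omega$, and $\F_WS>0$ on $\Lambda$. By \eqref{eq:cohen}, $Q_S(\psi)$ determines $A(\psi,\psi)$ on $\Lambda$, and theorem \ref{thm:phase} applies.
\end{proof}

Since $\mu(\Omega)$ can be as small as we please, this proves the second theorem of the introduction.

\begin{rem}
\begin{enumerate}
\item When $\Omega\neq\Rdd$, the covariant positive operator valued measure given by the mixed-state localization operators $\chi_E\star S$ fails to distinguish all states \cite{KLSW}. By the proof above it does distinguish all states of finite rank.
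\item When $\mu(\Omega)<\infty$, the state $S$ has infinite rank by \cite{NR}. So $Q_S$ is an infinite sum of spectrograms, and the theorem does not describe the single windows studied in \cite{DJLT}.
\end{enumerate}
\end{rem}

\section{The density of the sampling set}\label{sec:lower}
\subsection{The Moyal inequality requires infinite density}
Our set has a density that grows without bound. The next theorem shows that this is forced by the uniformity of the constant in \eqref{eq:moyal}.

We use Szemer\'edi's theorem in the following form, which results from Furstenberg's correspondence principle and multiple recurrence theorem \cite{Furstenberg}. Fix a sequence of balls with radii tending to infinity, and call $E\subset\Z^{2d}$ \textit{large} if it has positive upper density along these balls. If $E$ is large, $e\in\Z^{2d}$ and $M\in\N$, then for some positive multiple $v$ of $e$ the set of all $z$ with $z+qv\in E$ for $-M\leq q\leq M$ is large.

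\begin{thm}\label{thm:infinite}
Let $\Gamma\subset\Rdd$ be discrete, and let $(m_\lambda)_{\lambda\in\Gamma}$ be positive weights whose sums over unit balls are bounded. Assume that for some $a>0$,
\begin{equation*}
\sum_{\lambda\in\Gamma}m_\lambda|V_\phi\psi(\lambda)|^2\geq a\|\psi\|^2\|\phi\|^2
\end{equation*}
for all Schwartz functions $\psi,\phi$. Then $\inf_zR^{-2d}\#(\Gamma\cap B(z,R))\to\infty$ as $R\to\infty$.
\end{thm}
\begin{proof}
Otherwise there are balls $B(y_n,2R_n)$ with $R_n\to\infty$ that contain $O(R_n^{2d})$ points of $\Gamma$. We define large sets by means of the balls $B(y_n,R_n)$. For Schwartz functions $\psi,\phi$ of norm one put $f=A(\psi,\phi)$ and
\begin{equation*}
\mathcal E(z)=\sum_{\lambda\in\Gamma}m_\lambda|f(\lambda-z)|^2.
\end{equation*}
This function is bounded, and $\mathcal E\geq a$ by the hypothesis applied to $\rho(z)\psi$ and $\phi$. Call $s$ \textit{attainable} if $\{z\in\Z^{2d}:\mathcal E(z)\leq s\}$ is large for some such $\psi,\phi$. Attainable numbers exist and are at least $a$. We reach a contradiction by showing that $2s/3$ is attainable whenever $s$ is.

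Let $\psi,\phi$ attain $s$, and let $0<\epsilon<1$. Choose $R$ such that, for every $z$, the terms with $|\lambda-z|\geq R$ contribute at most $\epsilon^2$ to $\mathcal E(z)$. We also require $|A(\psi,\psi)|,|A(\phi,\phi)|\leq\epsilon/2$ outside $B_R$. The averages of $\#(\Gamma\cap B(z,R))$ over the integer points of $B(y_n,R_n)$ are bounded. By Markov's inequality there is $n_0$ for which
\begin{equation*}
E=\{z\in\Z^{2d}:\mathcal E(z)\leq s,\ \#(\Gamma\cap B(z,R))\leq n_0\}
\end{equation*}
is large. By Dirichlet's theorem there is $M$ such that for any $n_0$ real numbers $\theta$, some $1\leq q\leq M$ satisfies $|e^{2\pi iq\theta}-1|\leq\epsilon$ for all of them.

Apply Szemer\'edi's theorem to $E$ with this $M$ and with $|e|\geq2R$. For each resulting $z$, choose $q$ for the numbers $\sigma(v,\lambda)$ with $\lambda\in\Gamma\cap B(z,R)$. One value of $q$ occurs on a large set. With $\zeta=qv$, we thus have a large set of $z$ such that
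\begin{equation*}
z,\,z+\zeta,\,z-\zeta\in E,\qquad|e^{2\pi i\sigma(\zeta,\lambda)}-1|\leq\epsilon\quad\text{for }\lambda\in\Gamma\cap B(z,R).
\end{equation*}

Put $\psi'=\psi+\rho(\zeta)\psi$ and $\phi'=\phi-\rho(\zeta)\phi$, so that $\|\psi'\|^2,\|\phi'\|^2\geq2-\epsilon$. With $T=\psi\otimes\phi$ we have
\begin{equation*}
\psi'\otimes\phi'=T-\alpha_\zeta(T)+\rho(\zeta)T-T\rho(-\zeta).
\end{equation*}
Since $\sigma(\zeta,z)$ is an integer, \eqref{eq:covariance} gives
\begin{equation*}
|A(\psi',\phi')(\lambda-z)|\leq|1-e^{2\pi i\sigma(\zeta,\lambda)}|\,|f(\lambda-z)|+|f(\lambda-z-\zeta)|+|f(\lambda-z+\zeta)|.
\end{equation*}
For $z$ in our large set, the first term has weighted $\ell^2$-norm at most $\epsilon\sqrt s+2\epsilon$. The balls $B(z\pm\zeta,R)$ are disjoint, so the sum of the other two terms has norm at most $\sqrt{2s}+2\epsilon$. After normalizing $\psi'$ and $\phi'$ we see that
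\begin{equation*}
\left(\frac{\sqrt{2s}+\epsilon\sqrt s+4\epsilon}{2-\epsilon}\right)^2
\end{equation*}
is attainable. This number tends to $s/2$ as $\epsilon\to0$, so $2s/3$ is attainable.
\end{proof}

\subsection{Uniqueness sets have no large holes}
Even without a uniform constant, the order $R^{2d}$ for the number of points in $B_R$ cannot be lowered. The proof uses Scott Brown's method of adding asymptotically orthogonal corrections, familiar from the theory of dual algebras \cite{BFP}.

\begin{thm}\label{thm:holes}
Let $\Gamma\subset\Rdd$ be discrete, and assume that $\Gamma\cup(-\Gamma)$ is not relatively dense. Then there are orthogonal non-zero $\psi,\phi\in\HS$ with $V_\phi\psi=0$ on $\Gamma\cup(-\Gamma)$. In particular the ambiguity functions of $\psi+\phi$ and $\psi-\phi$ agree on $\Gamma$.
\end{thm}
\begin{proof}
We may assume that $\Gamma$ is symmetric and contains $0$, and then orthogonality is automatic. Let $[T]$ be the infimum of $\|E\|_{\tco}$ over all $E\in\tco$ with $\F_WE=\F_WT$ on $\Gamma$. The common almost periods of finitely many characters are relatively dense, and the complement of $\Gamma$ contains arbitrarily large balls. So there are points $\zeta_n$ with
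\begin{equation*}
B(\zeta_n,n)\cap\Gamma=\emptyset,\qquad|e^{2\pi i\sigma(\zeta_n,\lambda)}-1|\leq1/n\quad\text{for }\lambda\in\Gamma\cap B_n.
\end{equation*}
Then $\rho(\zeta_n)\to0$ weakly, and for every $T\in\tco$,
\begin{equation}\label{eq:vanishing}
[\rho(\zeta_n)T]\to0,\qquad[T\rho(-\zeta_n)]\to0,\qquad[\alpha_{\zeta_n}(T)-T]\to0.
\end{equation}
By density it is enough to check this when $\F_WT$ has compact support. The first two expressions are then eventually zero. In the third, the samples are supported on a fixed finite set and tend to zero, and $[\,\cdot\,]$ is a norm on the finite-dimensional space of such sample sequences.

Suppose that $[\psi\otimes\phi]<\epsilon$, and let $\epsilon'>0$. By the singular value decomposition there are finitely many $u_p,u_p'$ with
\begin{equation*}
\sum_p\|u_p\|^2=\sum_p\|u_p'\|^2<\epsilon,\qquad\Big[\psi\otimes\phi-\sum_pu_p\otimes u_p'\Big]<\epsilon'.
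\end{equation*}
By \eqref{eq:vanishing}, the operator $(\psi+\rho(\zeta_n)u_1)\otimes(\phi-\rho(\zeta_n)u_1')$ converges to $\psi\otimes\phi-u_1\otimes u_1'$ in the seminorm $[\,\cdot\,]$. We fix a large $n$ and treat the remaining terms one after another in the same way. By weak convergence, the added vectors can be made as close to orthogonal as we wish. This yields $\psi',\phi'$ with
\begin{equation*}
[\psi'\otimes\phi']<\epsilon',\qquad\|\psi'-\psi\|^2<\epsilon,\qquad\|\phi'-\phi\|^2<\epsilon.
\end{equation*}

Start from $\psi_1=\rho(\zeta_n)\varphi$ and $\phi_1=\varphi$, with $n$ so large that $[\psi_1\otimes\phi_1]<1/16$. Iterating, we get pairs with $[\psi_l\otimes\phi_l]<16^{-l}$ and increments of norm less than $4^{-l}$. The limits $\psi,\phi$ have norm at least $2/3$ and satisfy $[\psi\otimes\phi]=0$, which means that $V_\phi\psi=0$ on $\Gamma$. The last assertion follows from \eqref{eq:covariance} and the symmetry of $\Gamma$.
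\end{proof}

\begin{rem}
The exponent $5$ in our construction can be replaced by any $\beta>4$. The error $j^{-2}$ in proposition \ref{prop:sparse} then becomes $j^{3-\beta}$, and only its summability was used. We do not know the optimal growth of the density in \eqref{eq:moyal}, nor whether uniqueness for rank one, without a uniform constant, is possible on a set of finite density. Our set is found by random selection, and it would also be of interest to have an explicit one.
\end{rem}

\end{document}
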